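\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ob}{\overline b}
\newcommand{\oa}{\overline a}
\newcommand{\eY}{\varepsilon_Y}

\title[Doubly Exponential Transients]{Doubly Exponential Transients in
Adaptive Stabilization at the Critical Unknown Growth Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How large must the state become before adaptive feedback brings a nonlinear
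plant under control? For the scalar plant
$y_{t+1}=a\operatorname{sgn}(y_t)|y_t|^b+u_t+w_{t+1}$ with unknown $(a,b)$ and
bounded disturbances, Liu proved that the critical exponent is $3\sqrt3/2$ and
that a uniform state bound, obtained by compactness, survives at this value.
We show that this bound is necessarily enormous. Over a nondegenerate compact
parameter rectangle with largest exponent $3\sqrt3/2$, the least worst-case
peak from initial states $|y_0|\le Y$ is
\[
 \exp\exp\bigl(\Theta\bigl(Y^{\gamma}\sqrt{\log Y}\,\bigr)\bigr),
 \qquad \gamma=\tfrac94(\sqrt3-1)\approx1.647,
\]
as $Y\to\infty$. Liu's feedback law attains this order. On $|y_0|\le Y$ the
largest exponent can be raised beyond $3\sqrt3/2$, by a margin of order exactly
$Y^{-2\gamma}/\log Y$. If the largest exponent is fixed in $(1,3\sqrt3/2)$, the
least peak is an explicit power of $Y$ up to constant factors. The doubly
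exponential lower bound also holds, with any prescribed probability below one,
for Borel feedback laws under i.i.d.\ noise with a bounded unimodal density.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

An adaptive controller learns from its errors, and in a discrete-time plant with
superlinear drift each error is amplified before it can be corrected. A critical
growth exponent decides whether learning wins this race. For a scalar plant with
one unknown coefficient this exponent is $4$, both under Gaussian noise
\cite{Guo1997} and under bounded disturbances \cite{LiXie2006}. A critical
exponent separates finite transients from infinite ones. It does not say how
large the finite ones are.

We study that question for
\begin{equation}\label{eq:system}
 y_{t+1}=G_p(y_t)+u_t+w_{t+1},
 \qquad
 G_p(y)=a\operatorname{sgn}(y)|y|^b,
\end{equation}
where $p=(a,b)\in\R\times(0,\infty)$ is unknown and the disturbance has a known
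bound $W>0$. Liu \cite[Theorem~3.1]{Liu2026} proved that the critical exponent of
\eqref{eq:system} is $\beta=3\sqrt3/2$. Unlike the value $4$, it is attained. For
each compact parameter set with exponents at most $\beta$, one feedback law
bounds the state uniformly over the parameters, the disturbances, and
$|y_0|\le Y$.

That bound comes from a compactness argument \cite[Lemma~A.4]{Liu2026} and has no
rate in $Y$. The converse in \cite{Liu2026} lets the initial state be as large as
needed. Two improvements therefore remain conceivable. A well-chosen law might
have a moderate state bound at $\beta$, say a power of $Y$. A law that need only
work for $|y_0|\le Y$ might handle exponents above $\beta$. We show that the
first improvement is impossible, and we find the exact order of the second.

Earlier work on feedback limits for superlinear plants is concerned mainly with
criteria for stabilizability. These cover several unknown coefficients
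\cite{XieGuo1999,LiXieGuo2006,LiLam2013} and an unknown input gain
\cite{LiGuo2010,LiuGain2026}. Unavoidable transients are better understood for
linear plants. Chen and Hazan \cite{ChenHazan2021} show that controlling an
unknown linear system has a cost exponential in its dimension. Ho \cite{Ho2026}
computes the minimax peak of an uncertain scalar linear plant, which grows
linearly with the initial state. We know of no earlier result on the order of the
minimax peak of \eqref{eq:system}.

Our argument can be described informally as follows. The levels $L_t=\log|y_t|$
of a worst trajectory nearly obey the recurrence $L_{t+1}=b(L_t-L_{t-2})$ found
in \cite{Liu2026}. For $b=\beta-\delta$, a solution can grow geometrically for
about $\delta^{-1/2}$ steps. This is the slow passage near a tangent bifurcation
known from intermittency \cite{PomeauManneville1980}. An adversary thus wants $b$
very close to $\beta$, but that leaves little uncertainty in $b$ to exploit. If
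$b$ is confined to an interval of length $e^{-E}/L_0$ ending at $\beta$, with
$\beta L_0\le E\le\beta^2L_0$, the first levels are, up to constants,
\[
 L_1=\beta L_0,\qquad L_2=\beta(L_1-L_0),\qquad L_3=\beta L_2-E .
\]
The slow passage occurs when $L_3\ge\frac{\sqrt3}2L_2+\frac32L_1$, that is, when
$E\le(3\beta-\frac92)L_0$. The first three transitions therefore determine the
exponent in our results.

We take from \cite{Liu2026} the feedback law, the use of record times and of
interpolation in logarithmic coordinates, and the construction of a bad plant as
a limit of two-point choices. We add record estimates without logarithmic loss,
an adversary for thin exponent intervals, and a matching analysis of the passage
time.

Our contributions, for a nondegenerate compact parameter rectangle and large $Y$,
are these.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the largest exponent is $\beta$, the minimax peak $M$ satisfies
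$\log\log M\asymp Y^\gamma\sqrt{\log Y}$ with $\gamma=\frac94(\sqrt3-1)$. The law
of \cite{Liu2026} attains this order.
\item The supremum of the largest exponents that can be handled on $|y_0|\le Y$
is $\beta+\Theta(Y^{-2\gamma}/\log Y)$.
\item If the largest exponent $\ob$ is fixed in $(1,\beta)$, then
$M\asymp Y^{K(\ob)}$ for an explicit $K$, and $\log K(\beta-\delta)$ is
asymptotic to an explicit multiple of $\delta^{-1/2}$.
\item The impossibility parts of (i) and (ii) hold with high probability for
Borel laws under i.i.d.\ noise with a bounded unimodal density.
\end{enumerate}

Section~\ref{sec:formulation} defines the minimax peak, and
Section~\ref{sec:results} contains the statements. The main upper and lower
bounds occupy Sections~\ref{sec:upper} and~\ref{sec:lower}, and
Section~\ref{sec:conclusion} records what remains open. Subcritical exponents and
random disturbances are treated in the appendices.

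\section{Problem formulation}\label{sec:formulation}

Fix $W>0$. A disturbance sequence is \emph{admissible} if $|w_t|\le W$ for all
$t\ge1$. A \emph{feedback law} $\mu$ sets $u_t=\mu_t(y_0,\ldots,y_t)$, with
arbitrary maps $\mu_t$. The true parameter is written
$p^\star=(a^\star,b^\star)$.

\begin{definition}\label{def:peak}
For $\mathcal P\subset\R\times(0,\infty)$ and $Y\ge0$, let $M_\mu(\mathcal P,Y)$
be the supremum of $|y_t|$ under $\mu$ over $t\ge0$, $p^\star\in\mathcal P$,
$|y_0|\le Y$, and admissible disturbances. The \emph{minimax peak} is
\[
 M(\mathcal P,Y)=\inf_\mu M_\mu(\mathcal P,Y).
\]
\end{definition}

The laws in this infimum may depend on $Y$ and may excite the plant deliberately.
Our upper bounds use the following law, which does not depend on $Y$.

\begin{definition}[{\cite[Section~4.1]{Liu2026}}]\label{def:law}
Let $\mathcal P$ be nonempty and compact. Let $\mathcal P_t$ consist of the
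$p\in\mathcal P$ with $|y_{k+1}-u_k-G_p(y_k)|\le W$ for $0\le k<t$, and let
$\mathcal F_t$ be the set of its elements of largest exponent. Put
$t_{\rm a}=\inf\{t\ge1:|y_t|>2W\}$. The law $\mu^{\mathcal P}$ uses $u_t=0$ if
$t<t_{\rm a}$ or $\mathcal P_t=\varnothing$, and otherwise
\[
 u_t=-\tfrac12\Bigl(\min_{p\in\mathcal F_t}G_p(y_t)
                   +\max_{p\in\mathcal F_t}G_p(y_t)\Bigr).
\]
\end{definition}

Throughout, for $Y>1$,
\[
 \beta=\frac{3\sqrt3}2\approx2.598,\qquad
 \kappa=2\gamma=3\beta-\frac92\approx3.294,\qquad
 \eY=\frac{Y^{-\kappa}}{\log Y}.
\]
We fix a nondegenerate compact interval $\mathcal A\subset\R$, which may contain
zero, and a number $b_-\in(0,\beta)$. For $\ob>b_-$ we put
\[
 Q(\ob)=\mathcal A\times[b_-,\ob],\qquad
 T(\ob,Y)=\bigl(|\beta-\ob|+\eY\bigr)^{-1/2}.
\]
Unless stated otherwise, constants depend only on $\mathcal A$, $b_-$, and $W$.
The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

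\section{Main results}\label{sec:results}

We first give bounds that are uniform near the critical exponent. We then treat
exponents above it, exponents below it, and random disturbances.

\subsection{The transient at the critical exponent}

\begin{theorem}\label{thm:main}
There are constants $c\in(0,\beta-b_-)$, $C$, and $Y_0$ such that the following
hold for $Y\ge Y_0$ and $\ob\ge\beta-c$, with $T=T(\ob,Y)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{Upper bound.} If $\ob\le\beta+c\eY$, then every nonempty compact
$\mathcal P\subset Q(\ob)$ satisfies
\[
 \log M_{\mu^{\mathcal P}}(\mathcal P,Y)\le e^{CT}\log Y .
\]
\item \emph{Lower bound.} For every feedback law there are $p^\star\in Q(\ob)$
and an admissible disturbance sequence such that the trajectory from $y_0=Y$
satisfies
\begin{equation}\label{eq:growth}
 \log|y_t|\ge(5/4)^t\log Y
\end{equation}
for $0\le t\le1+cT$. If $\ob\ge\beta+C\eY$, they can be chosen so that
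\eqref{eq:growth} holds for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:critical}
As $Y\to\infty$,
\[
 \log\log M(Q(\beta),Y)\asymp Y^{\frac94(\sqrt3-1)}\sqrt{\log Y}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}, with $t=\lfloor1+cT\rfloor$ in part (ii), gives
$(5/4)^{cT}\le\log M/\log Y\le e^{CT}$, and $T(\beta,Y)=Y^\gamma\sqrt{\log Y}$.
\end{proof}

Every compact parameter set with exponents at most $\beta$ lies in $Q(\beta)$ for
some $\mathcal A$ and $b_-$. Hence Theorem~\ref{thm:main}(i) makes the bound of
\cite[Theorem~3.1(i)]{Liu2026} quantitative for all the sets covered there, and
Corollary~\ref{cor:critical} shows that rectangles attain the resulting order.

\subsection{Exponents above the critical value}

On a bounded set of initial states, $\beta$ is not the true threshold. Define
\[
 \beta(Y)=\sup\{\ob:M(Q(\ob),Y)<\infty\},\qquad
 Y^*(\ob)=\sup\{Y:M(Q(\ob),Y)<\infty\}.
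\]

\begin{corollary}\label{cor:above}
We have $\beta(Y)>\beta$ for every $Y\ge0$. As $Y\to\infty$ and
$\delta\downarrow0$, respectively,
\[
 \beta(Y)-\beta\asymp\frac{Y^{-\frac92(\sqrt3-1)}}{\log Y},
 \qquad
 Y^*(\beta+\delta)\asymp\Bigl(\delta\log\frac1\delta\Bigr)^{-(\sqrt3+1)/9}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $c\eY\le\beta(Y)-\beta\le C\eY$ for $Y\ge Y_0$, and
$\beta(Y)$ is nonincreasing. Next, $1/\kappa=(\sqrt3+1)/9$. If
$Y=s(\delta\log(1/\delta))^{-1/\kappa}$ with $s>0$ fixed, then
$\eY/\delta\to\kappa s^{-\kappa}$. So part (i) of the theorem applies for small
$s$, and the last assertion of part (ii) applies for large $s$.
\end{proof}

The obstruction is a single unbounded trajectory. The corollary therefore remains
true if we ask only that each trajectory be bounded.

\subsection{Exponents below the critical value}

For $1<\ob<\beta$ define
\begin{equation}\label{eq:U}
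 U_{-2}=U_{-1}=0,\qquad U_0=1,\qquad U_{n+1}=\ob(U_n-U_{n-2})\quad(n\ge0).
\end{equation}
Let $m\ge0$ be the first index with $U_{m+1}\le U_m$, which exists by
Lemma~\ref{lem:K}, and put $K(\ob)=U_m$.

\begin{theorem}\label{thm:below}
Fix $\ob$ with $\max\{1,b_-\}<\ob<\beta$, and let $Q=Q(\ob)$. As $Y\to\infty$,
\[
 M(Q,Y)\asymp M_{\mu^Q}(Q,Y)\asymp Y^{K(\ob)},
\]
with constants that also depend on $\ob$. Moreover, as $\delta\downarrow0$,
\begin{equation}\label{eq:K-asymptotic}
 \log K(\beta-\delta)=\frac{3^{5/4}\pi\log3}{4\sqrt\delta}+O(1).
\end{equation}
\end{theorem}

\begin{example}
For $\ob=2$ the sequence $U_0,U_1,\ldots$ begins $1,2,4,6,8,8$, so the minimax
peak is of order $Y^8$. Similarly $K(3/2)=9/4$, whereas $K(5/2)\approx7761$.
\end{example}

\subsection{Random disturbances}

The lower bound does not require an adversarial disturbance. Call a density $f$
\emph{unimodal} if every set $\{f>s\}$ is an interval. Uniform and Gaussian
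densities are examples.

\begin{theorem}\label{thm:random}
Let $(w_t)$ be i.i.d.\ with a bounded unimodal density $f$, and let $0<q<1$.
There are positive constants $c,C,Y_0$, depending only on $\mathcal A$, $b_-$,
$\sup f$, and $q$, with the following property. For $Y\ge Y_0$,
$\ob\ge\beta-c$, and every Borel feedback law, there is $p^\star\in Q(\ob)$ such
that, with probability at least $1-q$, the trajectory from $y_0=Y$ satisfies
\eqref{eq:growth} for $0\le t\le1+cT(\ob,Y)$. If $\ob\ge\beta+C\eY$, the same
holds with \eqref{eq:growth} for all $t\ge0$.
\end{theorem}

If $f$ is supported in $[-W,W]$, Theorem~\ref{thm:main}(i) applies to almost
every sample path and gives the matching upper bound.

\section{Proof of Theorem~\ref{thm:main}(i)}\label{sec:upper}

We bound the number of record values of $|y_t|$ by a multiple of $T$. Each record
multiplies $\log|y_t|$ by at most $3$.

\subsection{Record estimates}

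The next lemma refines the estimates in the proof of
\cite[Proposition~4.2]{Liu2026}. Its constant does not depend on $Y$, even when
$a^\star$ is close to zero. Put $\oa=\max_{a\in\mathcal A}|a|$.

\begin{lemma}\label{lem:records}
There is $C_0>0$, depending only on $\oa$ and $W$, such that for every
sufficiently large $\Lambda$ there is $Y_0$ with the following property. Let
$Y\ge Y_0$ and $\ob\le2.6$, and let $\mathcal P\subset Q(\ob)$ be compact.
Consider a trajectory under $\mu^{\mathcal P}$ with $p^\star\in\mathcal P$, an
admissible disturbance, $|y_0|\le Y$, and $\sup_t|y_t|>eY$. Then there are
$N\le\infty$ and a sequence $(L_n)_{n=0}^N$ with $\Lambda\le L_0\le\log Y$ such
that, for $n<N$,
\begin{align}
 L_n+1<L_{n+1}&\le\ob L_n+C_0,\label{eq:R1}\\
 L_{n+1}&\le b^\star(L_n-L_{n-2})+\log\frac{L_n}{L_{n-1}-L_{n-2}}+C_0
 &&(n\ge2),\label{eq:R2}\\
 L_{n+1}&\le b^\star L_n+\max\{-b^\star L_{n-1},\log(dL_n)\}+C_0
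 &&(n\ge1).\label{eq:R3}
\end{align}
In \eqref{eq:R3}, $d$ is any positive number with
$\ob-b^\star\le d\le1/(2L_n)$. If $N<\infty$, then
$\sup_t\log|y_t|\le L_N+1$.
\end{lemma}

\begin{proof}
Write $G_\star=G_{p^\star}$ and take $Y_0\ge2W$. At every time,
\begin{equation}\label{eq:crude}
 |y_{t+1}|\le W+2\oa\max\{1,|y_t|\}^{\ob}.
\end{equation}

\medskip\noindent\textbf{Step 1: Comparison of feasible plants.}
The time $t_{\rm a}$ is finite, and all earlier states are bounded by $Y$.
Renumber time so that $t_{\rm a}=1$. Then $|y_0|\le Y$, $u_0=0$, and $|y_1|>2W$.
For $t\ge1$,
\begin{equation}\label{eq:error}
 |y_{t+1}|\le W+\max_{p\in\mathcal F_t}|G_p(y_t)-G_\star(y_t)|.
\end{equation}
Let $p=(a,b)\in\mathcal F_t$. Since $p^\star\in\mathcal P_t$, we have
$b^\star\le b\le\ob$. Both $G_p(y_0)$ and $G_\star(y_0)$ are within $W$ of $y_1$,
so they have the same sign and magnitudes above $W$. Thus, for $y\neq0$,
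\[
 G_p(y)=G_\star(y)e^{\Psi(\log|y|)},\qquad
 \Psi(L)=\log(a/a^\star)+(b-b^\star)L.
\]
If $0\le k<t$ and $|y_k|\ge|y_0|$, then $|G_p(y_k)|$ and $|G_\star(y_k)|$ exceed
$W$ and differ by at most $2W$. Their ratio therefore lies in $[1/3,3]$, and
\begin{equation}\label{eq:anchor}
 |\Psi(\log|y_k|)|\le6W/|G_\star(y_k)|.
\end{equation}

\medskip\noindent\textbf{Step 2: The records.}
If $|y_0|\ge e^\Lambda$, put $\tau_0=0$. Otherwise $|G_\star(y_0)|>W$ gives
$|a^\star|\ge We^{-3\Lambda}$. In that case fix $\Lambda'\ge\Lambda$ with
$We^{-3\Lambda+b_-\Lambda'/2}\ge1$, and let $\tau_0$ be the first time $t\ge0$
with $|y_t|\ge e^{\Lambda'}$. For large $Y_0$ this time exists, and
$|y_{\tau_0}|\le Y_0$ by \eqref{eq:crude}. In both cases put
\[
 \tau_{n+1}=\inf\{t>\tau_n:|y_t|>e|y_{\tau_n}|\},\qquad
 L_n=\log|y_{\tau_n}|,\qquad g_n=|a^\star|e^{b^\star L_n},
\]
and let $N=\sup\{n:\tau_n<\infty\}$. The bounds on $L_0$ and on $\sup_t|y_t|$ are
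immediate, and \eqref{eq:crude} gives \eqref{eq:R1}. For large $\Lambda$ it
follows that $L_{n+1}\le3L_n$.

We claim that
\begin{equation}\label{eq:g}
 g_n\ge e^{\nu L_n},\qquad \nu=\tfrac12\min\{1,b_-\}.
\end{equation}
Since $b^\star\ge\nu$, it suffices to treat $n=0$. If $\tau_0>0$, the claim
follows from the choice of $\Lambda'$. If $\tau_0=0$, then $\tau_1<\infty$
because $\sup_t|y_t|>eY$. At $t=\tau_1-1$ we have $|y_t|\le e|y_0|$. Hence
$|G_\star(y_t)|\le e^3g_0$ and, by Step 1, $|u_t|\le3e^3g_0$ and $W<g_0$. So
$e^{L_0}\le(1+4e^3)g_0$, which gives \eqref{eq:g} for large $\Lambda$.

\medskip\noindent\textbf{Step 3: Prediction errors.}
Let $1\le n<N$, $t=\tau_{n+1}-1$, and $p=(a,b)\in\mathcal F_t$. For large
$\Lambda$, \eqref{eq:crude} forces $|y_t|>1$. Thus $L=\log|y_t|$ lies in
$(0,L_n+1]$, and $|L-L_{n-1}|\le L_n$. By \eqref{eq:anchor} at $\tau_{n-1}$,
\begin{equation}\label{eq:Psi1}
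 |\Psi(L)|\le\frac{6W}{g_{n-1}}+(b-b^\star)L_n .
\end{equation}
If $n\ge2$, then \eqref{eq:anchor} at $\tau_{n-2}$ and $\tau_{n-1}$ gives
$(b-b^\star)(L_{n-1}-L_{n-2})\le12W/g_{n-2}$, so
\begin{equation}\label{eq:Psi2}
 |\Psi(L)|\le\frac{18W}{g_{n-2}}\cdot\frac{L_n}{L_{n-1}-L_{n-2}}.
\end{equation}
For large $\Lambda$, the right side of \eqref{eq:Psi2} is at most $1$, by
\eqref{eq:g} and $L_n\le9L_{n-2}$. So is the right side of \eqref{eq:Psi1} when
$\ob-b^\star\le d\le1/(2L_n)$. Whenever $|\Psi(L)|\le1$,
\[
 |G_p(y_t)-G_\star(y_t)|\le2e^3g_n|\Psi(L)|.
\]
Insert this in \eqref{eq:error}, and use $g_n/g_k=e^{b^\star(L_n-L_k)}\ge1$ for
$k\le n$ and $g_n\le\oa e^{b^\star L_n}$. Then \eqref{eq:Psi2} gives
\eqref{eq:R2}, and \eqref{eq:Psi1} gives \eqref{eq:R3}.
\end{proof}

The logarithm in \eqref{eq:R2} is bounded except near the ends of the sequence.

\begin{lemma}\label{lem:ratios}
If $\Lambda$ is large, the ratios $r_n=L_n/L_{n-1}$ satisfy $r_n\le2.61$ for
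$1\le n\le N$, and $r_n\ge1.1$ for $2\le n\le N-5$.
\end{lemma}

\begin{proof}
Take $\Lambda$ so large that $(C_0+\log L)/L\le0.01$ for $L\ge\Lambda$. Then
\eqref{eq:R1} gives the first assertion, and \eqref{eq:R2} gives
\[
 r_{k+1}\le2.61-\frac{2.6}{r_kr_{k-1}},\qquad 2\le k<N.
\]
If $r_n<1.1$ with $2\le n\le N-5$, this bounds $r_{n+1},\ldots,r_{n+5}$ in turn
by $1.71$, $1.23$, $1.38$, $1.08$, and $0.87$. But $r_{n+5}>1$.
\end{proof}

\subsection{The number of records}

The upper and lower bounds both use the factorization
$z^3-\beta z^2+\beta=(z-\sqrt3)^2(z+\sqrt3/2)$. For a positive sequence $(X_n)$,
put
\begin{equation}\label{eq:ZV}
 \begin{gathered}
 Z_n=X_n+\tfrac{\sqrt3}2X_{n-1},\qquad v_n=\frac{V_n}{\sqrt3Z_{n-1}},\\
 V_n=Z_n-\sqrt3Z_{n-1}=X_n-\tfrac{\sqrt3}2X_{n-1}-\tfrac32X_{n-2}.
 \end{gathered}
\end{equation}
Then $1+v_n=Z_n/(\sqrt3Z_{n-1})$ and
$V_{n+1}-\sqrt3V_n=X_{n+1}-\beta(X_n-X_{n-2})$. Dividing by $\sqrt3Z_n$ gives
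\begin{equation}\label{eq:normal}
 v_{n+1}=\frac{v_n}{1+v_n}+\frac{X_{n+1}-\beta(X_n-X_{n-2})}{\sqrt3Z_n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We will choose a small $\eta\in(0,1)$ and a large $\Lambda$, and then a large
$Y_0$. Let $\beta-1/2\le\ob\le\beta+\eta\eY$, and define $h\in(0,1)$ by
\[
 h^2=\max\{\eta\eY,\beta-\ob\}.
\]
Then $1/h\le\sqrt{2/\eta}\,T$ and $T\ge1$. A trajectory with $\sup_t|y_t|\le eY$
satisfies the required bound. For any other trajectory take the sequence of
Lemma~\ref{lem:records}. If $N$ is finite, then
$\sup_t\log|y_t|\le3^{N+1}\log Y$. It is therefore enough to prove
\begin{equation}\label{eq:N}
 N\le6+221/h .
\end{equation}
We may assume $N\ge7$.

\medskip\noindent\textbf{Step 1: A first-order inequality.}
Put $X_n=L_n-C_0-\log29$. For large $\Lambda$ we have $0<X_n<X_{n+1}\le3X_n$.
Hence $1<Z_n/Z_{n-1}\le3$ and $|v_n|<1$. Let $3\le n\le N-4$. By
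Lemma~\ref{lem:ratios}, $L_n/(L_{n-1}-L_{n-2})\le29$, so \eqref{eq:R2} gives
$X_{n+1}\le b^\star(X_n-X_{n-2})$. With $\delta=\beta-b^\star$,
\eqref{eq:normal} yields
\begin{equation}\label{eq:v-upper}
 v_{n+1}\le v_n-\tfrac12v_n^2-\delta\theta_n,
 \qquad
 \theta_n=\frac{X_n-X_{n-2}}{\sqrt3Z_n}\in\Bigl[\frac1{36},1\Bigr].
\end{equation}
The lower bound on $\theta_n$ follows from $X_n-X_{n-2}\ge L_n/11$ and
$\sqrt3Z_n\le(\sqrt3+\frac32)L_n$. We claim that
\begin{equation}\label{eq:descent}
 v_{n+1}\le v_n-\frac{v_n^2+h^2}{36},\qquad 3\le n\le N-4 .
\end{equation}
If $\delta\ge\eta\eY$, then $\delta\ge h^2$, and the claim follows from
\eqref{eq:v-upper}.

\medskip\noindent\textbf{Step 2: Plants very close to the critical exponent.}
Suppose that $\delta<\eta\eY$. Then $h^2=\eta\eY$, and both $b^\star$ and $\ob$
are within $h^2$ of $\beta$. Put $d=2\eta e^{-\kappa L_0}/L_0$. Since
$L_0\le\log Y$, we have $\ob-b^\star\le2h^2\le d$. For $n\le2$ and large
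$\Lambda$, also $dL_n\le18\eta e^{-\kappa L_0}\le1/2$. So \eqref{eq:R3} applies
for $n=1,2$, and replacing $b^\star$ and $\ob$ by $\beta$ costs only a constant.
Using $\kappa>\beta$, we obtain
\begin{align*}
 L_1&\le\beta L_0+C,\qquad L_2\le\beta(L_1-L_0)+C,\\
 L_3&\le\beta L_2+\max\{-\beta L_1,\,-\kappa L_0+\log\eta\}+C.
\end{align*}
In this step $C$ denotes constants depending only on $C_0$. Since
$\beta-\sqrt3/2=\sqrt3$ and $\sqrt3\beta=9/2$,
\[
 V_3\le3L_1-\tfrac92L_0+\max\{-\beta L_1,\,-\kappa L_0+\log\eta\}+C.
\]
The right side increases with $L_1$, and $3\beta-9/2=\kappa$. Therefore
\[
 V_3\le\max\{(\kappa-\beta^2)L_0,\,\log\eta\}+C.
\]
As $\kappa<\beta^2$, we can fix $\eta$ and $\Lambda$ so that $V_3\le-1$. Then
$v_3\le-1/(30\log Y)\le-2h$ for large $Y$. If $v_n\le-2h$, then
\eqref{eq:v-upper} gives
\[
 v_{n+1}\le v_n-\tfrac12v_n^2+h^2\le v_n-\tfrac14v_n^2 .
\]
By induction, \eqref{eq:descent} holds in this case too.

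\medskip\noindent\textbf{Step 3: Counting.}
The terms $v_n$ with $3\le n\le N-4$ decrease and lie in $(-1,1)$. By
\eqref{eq:descent}, at most $1+72/h\le73/h$ of them lie in $[-h,h]$. For
$x=2^jh<1$ with $j\ge0$, at most $1+36/x\le37/x$ of them lie in each of $(x,2x]$
and $[-2x,-x)$. Summing over $j$ gives \eqref{eq:N}.
\end{proof}

\begin{remark}\label{rem:fixed}
Under $\mu^{Q(\beta)}$, the peak of each fixed plant grows only polynomially in
$Y$. If $b^\star<\beta$, Steps 1 and 3 apply with $h^2=\min\{1/2,\delta\}$. If
$b^\star=\beta$, letting $d\downarrow0$ in \eqref{eq:R3} gives
$L_{n+1}\le\beta(L_n-L_{n-1})+C_0$. For large $\Lambda$, $N\ge3$ would then imply
$L_3-L_2\le\beta(\beta^2-3\beta+1)L_0+C<0$. Hence $N\le2$, and the peak is
$O(Y^{\beta(\beta-1)})$. The plants responsible for
Corollary~\ref{cor:critical} thus lie slightly below the largest exponent, and
they move towards it as $Y$ grows.
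\end{remark}

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:lower}

Passing to a subinterval, we may assume that $0\notin\mathcal A$. In this section
$y_0=Y>1$ and $L_n=\log|y_n|$. Fix $\lambda\in(1,2]$, a width $d\in(0,1/L_0]$,
and $\ob>d$. Call a history $(y_0,\ldots,y_n)$ \emph{regular} if
$L_k\ge\lambda L_{k-1}$ for $1\le k\le n$. Put $E=-\log(dL_0)\ge0$ and
\[
 E_0=0,\qquad E_1=\min\{\ob L_0,E\},\qquad
 E_n=\max\{\ob L_{n-2},E\}\quad(n\ge2).
\]
Call a trajectory \emph{$B$-forced} if
\begin{equation}\label{eq:forced}
 L_{n+1}\ge(\ob-d)L_n-E_n-B(n+1)
\end{equation}
for every $n\ge0$ such that $(y_0,\ldots,y_n)$ is regular. The following
proposition adapts the construction of \cite[Proposition~5.1]{Liu2026} to
exponent intervals of arbitrarily small width.

\begin{proposition}\label{prop:force}
There is $B>0$, depending only on $\mathcal A$, $W$, and $\lambda$, such that for
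every feedback law some $p^\star\in\mathcal A\times[\ob-d,\ob]$ and some
admissible disturbance sequence produce a $B$-forced trajectory.
\end{proposition}

\begin{proof}
Let $\sigma$ be the sign of the elements of $\mathcal A$. Identify $(a,b)$ with
the affine function $\ell(L)=\alpha+bL$, where $\alpha=\log|a|$. The parameters
then form a rectangle $R=[\alpha_-,\alpha_+]\times[\ob-d,\ob]$, and
$G_\ell(y)=\sigma\operatorname{sgn}(y)e^{\ell(\log|y|)}$ for $y\neq0$.

\medskip\noindent\textbf{Step 1: Perturbations.}
Let $\rho\in(0,1)$ and $\rho_n=2^{-n}\rho$. For a regular history
$(y_0,\ldots,y_n)$, define the affine function
\[
 \psi_n(L)=
 \begin{cases}
  \rho_ne^{-E_n},&\text{if $n=0$, or if $n=1$ and $E>\ob L_0$},\\
  \rho_ne^{-E_n}(1-L/L_{n-1}),&\text{otherwise}.
 \end{cases}
\]
In the second case $e^{-E_n}\le e^{-E}=dL_0\le dL_{n-1}$. Hence
\begin{equation}\label{eq:psi-size}
 \psi_n\text{ has intercept in }[0,\rho_n]\text{ and slope in }[-\rho_nd,0].
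\end{equation}
We also have $|\psi_n(L_k)|\le\rho_ne^{-\ob L_k}$ for $k<n$. In the first case
this follows from $E_1=\ob L_0$. In the second case $\psi_n(L_{n-1})=0$, and
$E_n\ge\ob L_k$ for $k\le n-2$. Finally,
$|\psi_n(L_n)|\ge(\lambda-1)\rho_ne^{-E_n}$. If $\ell$ and $\ell+s\psi_n$ lie in
$R$, the mean value theorem therefore gives
\begin{align}
 |G_{\ell+s\psi_n}(y_k)-G_\ell(y_k)|&\le|s|e^{\alpha_+}\rho_n\qquad(k<n),
 \label{eq:hidden}\\
 |G_{\ell+s\psi_n}(y_n)-G_\ell(y_n)|&\ge|s|D_n,\qquad
 D_n=(\lambda-1)\rho_ne^{\alpha_-+(\ob-d)L_n-E_n}.
 \label{eq:visible}
\end{align}

\medskip\noindent\textbf{Step 2: The trajectory.}
Take $\rho=\frac12\min\{1,\alpha_+-\alpha_-,We^{-\alpha_+}\}$ and
$\ell_{-1}(L)=\alpha_-+\ob L$. At time $n$ the law selects $u_n$. If the history
is regular, choose $\ell_n\in\{\ell_{n-1},\ell_{n-1}+\psi_n\}$ to maximize
$|u_n+G_{\ell_n}(y_n)|$. Otherwise let $\ell_n=\ell_{n-1}$. Set
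$y_{n+1}=u_n+G_{\ell_n}(y_n)$. By \eqref{eq:psi-size} and $\sum_n\rho_n=2\rho$,
all candidates lie in $R$. After a regular history, \eqref{eq:visible} gives
$|y_{n+1}|\ge D_n/2$. This implies \eqref{eq:forced} for a suitable $B$.

\medskip\noindent\textbf{Step 3: The plant and the disturbance.}
By \eqref{eq:psi-size}, $\ell_n$ converges to some $\ell^\star\in R$. Put
$w_{k+1}=G_{\ell_k}(y_k)-G_{\ell^\star}(y_k)$. Summing \eqref{eq:hidden} over
$n>k$ gives $|w_{k+1}|\le W$. With this disturbance, the constructed sequence is
the trajectory of the plant $\ell^\star$.
\end{proof}

We now choose $d$ so that a forced trajectory stays regular for as long as
possible.

\begin{lemma}\label{lem:persist}
Let $\lambda=5/4$ and $B>0$. There are $H\ge1$ and $Y_0$, depending only on $B$,
with the following property. Let $Y\ge Y_0$ and $2.595\le\ob\le\beta+3H\eY$, and
put
\[
 d=\begin{cases}H\eY,&\ob\ge\beta-1/L_0,\\ 1/L_0,&\ob<\beta-1/L_0,\end{cases}
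 \qquad \delta=\beta-\ob+3d\ge0 .
\]
On every $B$-forced trajectory, $(y_0,\ldots,y_{n+1})$ is regular whenever
$n^2\delta\le1/100$.
\end{lemma}

\begin{proof}
We choose $H$ below and then take $Y_0$ large. In particular $dL_0\le1$,
$3H\eY\le1/L_0$, and $2.59\le\ob-3d<\ob\le2.6$. Use \eqref{eq:ZV} with
$X_n=L_n+B(n+6)$. Then
\begin{equation}\label{eq:V3}
 V_3\ge L_3-\tfrac{\sqrt3}2L_2-\tfrac32L_1-9B .
\end{equation}

\medskip\noindent\textbf{Step 1: The first three transitions.}
We show that $(y_0,\ldots,y_3)$ is regular and that $V_3\ge0$.

Suppose first that $\ob<\beta-1/L_0$, so that $E=0$. Then \eqref{eq:forced} gives
in turn $L_1\ge2.5L_0$, $L_2\ge2.5L_1$, and $L_3\ge2L_2$. Hence
$V_3\ge L_2/2-9B\ge0$.

Suppose next that $\ob\ge\beta-1/L_0$. Then $E=\kappa L_0-\log H$ lies in
$[\ob L_0,3.3L_0]$, so $E_1=\ob L_0$ and $E_2=E$. Now \eqref{eq:forced} gives in
turn $L_1\ge2.5L_0$, $L_2\ge1.5L_1$, and $L_3\ge1.5L_2$. Since
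$|\ob-\beta|\le1/L_0$, it also gives
\begin{gather*}
 L_1\ge\beta L_0-C,\qquad L_2\ge(\beta-2/L_0)L_1-\beta L_0-C,\\
 L_3\ge(\beta-2/L_0)L_2-E-C,
\end{gather*}
where $C$ denotes constants depending only on $B$. Substitute these bounds in
\eqref{eq:V3}, starting with the last. Each variable being replaced has a
positive coefficient, so
\begin{align*}
 V_3&\ge(\sqrt3-2/L_0)L_2-\tfrac32L_1-E-C\\
    &\ge(3-9/L_0)L_1-\tfrac92L_0-E-C
     \ge\kappa L_0-E-C=\log H-C .
\end{align*}
Fix $H$ so that the last expression is nonnegative.

In both cases $E\le\ob L_1$. Thus $E_n=\ob L_{n-2}$ for $n\ge3$ on regular
histories.

\medskip\noindent\textbf{Step 2: The slow passage.}
Let $n\ge3$ with $n^2\delta\le1/100$. Assume that $(y_0,\ldots,y_n)$ is regular
and $v_n\ge-2n\delta$, as Step 1 shows for $n=3$. We prove both statements for
$n+1$.

Regularity gives $L_n\le3(L_n-L_{n-2})$. So \eqref{eq:forced} implies
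$L_{n+1}\ge(\beta-\delta)(L_n-L_{n-2})-B(n+1)$. As $2(\beta-\delta)\le6$, it
follows that
\begin{equation}\label{eq:X-lower}
 X_{n+1}\ge(\beta-\delta)(X_n-X_{n-2}).
\end{equation}
Put $x=2n\delta$. Then $x\le1/100$ and $2x^2\le\delta$. Since
$0\le X_n-X_{n-2}\le\sqrt3Z_n$, \eqref{eq:normal} and \eqref{eq:X-lower} give
\[
 v_{n+1}\ge-\frac{x}{1-x}-\delta\ge-x-2x^2-\delta\ge-2(n+1)\delta .
\]
Next, $v_n\ge-1/100$ means $Z_n\ge0.99\sqrt3Z_{n-1}$. Therefore
\[
 X_n\ge0.49\sqrt3X_{n-1}+1.485X_{n-2}\ge2.3X_{n-2}.
\]
By \eqref{eq:X-lower}, $X_{n+1}\ge1.4X_n$. Since $1.4(n+6)\ge n+7$, we get
$L_{n+1}\ge1.4L_n$, and the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $\lambda=5/4$, $B$ from Proposition~\ref{prop:force}, and $H$ from
Lemma~\ref{lem:persist}. Let
\[
 0<c\le\min\bigl\{0.003,\ (\beta-b_-)/2,\ 1/(20\sqrt H)\bigr\}.
\]
Suppose that $\beta-c\le\ob\le\beta$, and choose $d$ as in the lemma. For large
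$Y$ we have $\mathcal A\times[\ob-d,\ob]\subset Q(\ob)$, so the proposition gives
a $B$-forced trajectory of a plant in $Q(\ob)$. Moreover
\[
 \delta\le4(\beta-\ob)+3H\eY\le4HT^{-2}.
\]
The lemma applies with $n=\lfloor cT\rfloor$ and gives \eqref{eq:growth} for
$t\le1+cT$. The case $\ob>\beta$ follows, since $Q(\beta)\subset Q(\ob)$ and
$T(\ob,Y)\le T(\beta,Y)$.

If $\ob=\beta+3H\eY$, then $\delta=0$, and the lemma gives \eqref{eq:growth} for
all $t$. The same plant serves for every larger $\ob$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Stabilization over a parameter rectangle with largest exponent $3\sqrt3/2$ has a
doubly exponential worst-case transient, and the law of \cite{Liu2026} is optimal
up to the constant in the inner exponent. The same scale $\eY$ determines how far
the critical exponent can be exceeded on $|y_0|\le Y$. We have not determined
whether $\sqrt{\eY}\log\log M(Q(\beta),Y)$ and $(\beta(Y)-\beta)/\eY$ converge as
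$Y\to\infty$. For unbounded noise we have proved lower bounds only.

\appendix

\section{Proof of Theorem~\ref{thm:below}}\label{app:below}

\subsection{The exponent $K$}

\begin{lemma}\label{lem:K}
For $1<\ob<\beta$, the index $m$ is finite and at least $2$. Moreover
\eqref{eq:K-asymptotic} holds.
\end{lemma}

\begin{proof}
Since $U_1=\ob$ and $U_2=\ob^2$, we have $m\ge2$. Define $s\in(0,\sqrt3/2)$,
$\theta\in(0,\pi/2)$, and $r$ by
\[
 \frac{s^3}{1-s^2}=\ob,\qquad \tan^2\theta=3-4s^2,\qquad r=2s\cos\theta .
\]
Then $z^3-\ob z^2+\ob=(z+s)(z^2-2rz\cos\theta+r^2)$. Hence $S_n=U_n+sU_{n-1}$
obeys the corresponding second-order recurrence with $S_{-1}=0$ and $S_0=1$, and
\[
 S_n=r^n\,\frac{\sin((n+1)\theta)}{\sin\theta}.
\]
As $S_n>0$ for $0\le n\le m$, we get $(m+1)\theta<\pi$. So $m$ is finite.

Let $\ob=\beta-\delta$ with $\delta$ small. The derivative of $s^3/(1-s^2)$ at
$\sqrt3/2$ is $27$. Thus $s=\sqrt3/2-\delta/27+O(\delta^2)$, and
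\[
 r=\sqrt3+O(\delta),\qquad \theta=2\cdot3^{-5/4}\sqrt\delta\,(1+O(\delta)).
\]
The inequality $U_{m+1}\le U_m$ gives
$S_m/S_{m-1}\le U_m/U_{m-2}\le\ob/(\ob-1)\le0.95r$. Therefore
$\sin((m+1)\theta)\le0.95\sin(m\theta)$. This forces $(m+1)\theta>\pi/2$ and
$\sin(m\theta)\le20\theta$, so $\theta<\pi-m\theta=O(\theta)$. It follows that
$m=\pi/\theta+O(1)$ and $S_{m-1}\asymp r^m$. Finally $U_{m-1}<U_m\le\ob U_{m-1}$
gives $U_m\asymp S_{m-1}$. Hence $\log K(\ob)=(\pi/\theta)\log r+O(1)$, which is
\eqref{eq:K-asymptotic}.
\end{proof}

\subsection{The minimax peak}

Here constants may depend on $\ob$. Write $K=K(\ob)$ and $\Delta_n=U_n-U_{n-1}$,
so that $\Delta_n>0$ for $0\le n\le m$. Given a sequence $(L_n)$, set
$L_{-1}=L_{-2}=0$ and $\xi_k=L_k-\ob(L_{k-1}-L_{k-3})$ for $k\ge1$. By
\eqref{eq:U},
\begin{equation}\label{eq:green}
 L_n=U_nL_0+\sum_{k=1}^nU_{n-k}\xi_k,\qquad
 L_n-L_{n-1}=\Delta_nL_0+\sum_{k=1}^n\Delta_{n-k}\xi_k .
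\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
We begin with the lower bound. Put
$\lambda=1+(2K)^{-1}\min_{0\le j\le m}\Delta_j$. Given a feedback law, apply
Proposition~\ref{prop:force} with $L_0=\log Y$ and $d=1/L_0$, so that $E=0$. For
large $Y$ the resulting plant lies in $Q(\ob)$. If some $L_n$ exceeds $KL_0$, we
are done. Otherwise \eqref{eq:forced} gives $\xi_{n+1}\ge-K-B(n+1)$ whenever
$(y_0,\ldots,y_n)$ is regular. For such $n<m$ and large $Y$, \eqref{eq:green}
gives
\[
 L_{n+1}-L_n\ge\Delta_{n+1}L_0-C\ge(\lambda-1)KL_0\ge(\lambda-1)L_n .
\]
By induction $(y_0,\ldots,y_m)$ is regular, and \eqref{eq:green} gives
$L_m\ge KL_0-C$. Thus $M(Q,Y)\ge e^{-C}Y^K$.

For the upper bound, let $m'$ be the first index with $\Delta_{m'+1}<0$. If
$\Delta_{m+1}=0$, then $\Delta_{m+2}=-\ob\Delta_{m-1}<0$. Hence $m'\le m+1$, and
$1\le U_j\le K$ for $0\le j\le m'$. Consider a trajectory under $\mu^Q$ with
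$\sup_t|y_t|>eY$, and take the sequence of Lemma~\ref{lem:records} with $\Lambda$
large. By \eqref{eq:R1} and \eqref{eq:R2},
\begin{equation}\label{eq:xi}
 \xi_1,\xi_2\le C_0,\qquad
 \xi_k\le C_0+\log\frac{L_{k-1}}{L_{k-2}-L_{k-3}}\quad(3\le k\le N).
\end{equation}
In particular $\xi_k\le C\log L_0$ for $k\le\min\{N,m'+1\}$. If $N>m'$, then
\eqref{eq:green} would give
$L_{m'+1}-L_{m'}\le\Delta_{m'+1}L_0+C\log L_0<0$. So $N\le m'$.

We claim that $L_N\le KL_0+C$. We may assume $L_N>KL_0$. Then
$\sum_{k=1}^NU_{N-k}\xi_k>0$, and the upper bounds on the $\xi_k$ imply
$\xi_k\ge-C\log L_0$ for every $k\le N$. By \eqref{eq:green},
$L_j-L_{j-1}\ge\Delta_jL_0/2$ for $1\le j\le N-2$. The logarithms in
\eqref{eq:xi} are therefore bounded above by a constant, and \eqref{eq:green}
proves the claim. Since $L_0\le\log Y$, we obtain $M_{\mu^Q}(Q,Y)\le CY^K$.
Lemma~\ref{lem:K} supplies the remaining assertion.
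\end{proof}

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

We use the notation of Section~\ref{sec:lower}, with $\lambda=5/4$. It suffices
to find $B$, depending only on $\mathcal A$, $\sup f$, and $q$, such that for
every Borel law some plant in $R$ has a $B$-forced trajectory with probability at
least $1-q$. Lemma~\ref{lem:persist} and the proof of
Theorem~\ref{thm:main}(ii) then apply to each such trajectory.

As is usual for stochastic impossibility results
\cite{Guo1997,XieGuo1999,LiuGain2026}, we randomize the plant. Let $\ell$ be
uniform on $R$ and independent of the noise. Take $\psi_n$ and $D_n$ from Step 1
of the proof of Proposition~\ref{prop:force}, with
$\rho<\min\{1,\alpha_+-\alpha_-\}$ to be chosen. Fix $n\ge0$ and write
$\mathbf y=(y_1,\ldots,y_n)$. The joint density of $(\ell,\mathbf y)$ is
\[
 J(\ell,\mathbf y)=\frac{\mathbf 1_R(\ell)}{|R|}
 \prod_{k=0}^{n-1}f\bigl(y_{k+1}-u_k-G_\ell(y_k)\bigr),
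\]
where $u_k=\mu_k(y_0,\ldots,y_k)$. Put $h_n=e^{\alpha_+}\rho_n$ and
\begin{gather*}
 f_n(w)=\min\{f(w-h_n),f(w+h_n)\},\\
 R_n=[\alpha_-,\alpha_+-\rho_n]\times[\ob-d+\rho_nd,\ob].
\end{gather*}
By unimodality, $f_n(w)\le f(w+x)$ for $|x|\le h_n$. Each superlevel set of $f_n$
is shorter than that of $f$ by at most $2h_n$, so $\int f_n\ge1-2h_n\sup f$.

Define $J_n$ from $J$ by replacing $\mathbf 1_R$ with $\mathbf 1_{R_n}$ and $f$
with $f_n$. Then $J_n\le J$. Integrating in the order $y_n,\ldots,y_1,\ell$ gives
\begin{equation}\label{eq:mass}
 \iint(J-J_n)\,d\mathbf y\,d\ell\le C(n+1)\rho_n,
\end{equation}
where $C$ depends only on $\mathcal A$ and $\sup f$. For a regular history,
\eqref{eq:psi-size} and \eqref{eq:hidden} give
\[
 J_n(\ell,\mathbf y)\le J(\ell+s\psi_n,\mathbf y),\qquad 0\le s\le1 .
\]

Fix a regular history and a number $w$. Note that $\psi_n$, $D_n$, and $u_n$
depend on the history but not on $\ell$. Let
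\[
 \mathcal S=\{\ell\in R:|G_\ell(y_n)+u_n+w|<\rho_nD_n\}.
\]
By \eqref{eq:visible}, for each $\ell'$ the set
$\{s:\ell'-s\psi_n\in\mathcal S\}$ has diameter at most $2\rho_n$. The
substitution $\ell'=\ell+s\psi_n$ therefore gives
\[
 \int_{\mathcal S}J_n(\ell,\mathbf y)\,d\ell
 \le\int_0^1\!\!\int_{\mathcal S}J(\ell+s\psi_n,\mathbf y)\,d\ell\,ds
 \le2\rho_n\int J(\ell',\mathbf y)\,d\ell' .
\]
Integrate over regular histories and over the law of $w=w_{n+1}$, which is
independent of $(\ell,\mathbf y)$. Together with \eqref{eq:mass}, this yields
\[
 \mathbb P\bigl((y_0,\ldots,y_n)\text{ is regular and }|y_{n+1}|<\rho_nD_n\bigr)
 \le(C(n+1)+2)\,2^{-n}\rho .
\]
Choose $\rho$ so that the sum over $n\ge0$ is at most $q$. Outside these events,
\eqref{eq:forced} holds after every regular history, with $B$ depending only on
$\mathcal A$ and $\rho$. The trajectory is thus $B$-forced with probability at
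least $1-q$ on average over $\ell\in R$, and hence for some fixed $\ell\in R$.
\qed

\end{document}
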